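\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{nothm}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EP}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\KL}{D_{\mathrm{KL}}(\mathbb{P}\|\mathbb{Q})}
\newcommand{\JDV}{J_{\mathrm{DV}}}
\newcommand{\JNWJ}{J_{\mathrm{NWJ}}}
\newcommand{\ReDV}{D_{\mathrm{ReDV}}}
\newcommand{\ReNWJ}{D_{\mathrm{ReNWJ}}}
\newcommand{\eps}{\varepsilon}

\title{Proving the Regularized Representations of the KL Divergence\\via Additive Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural estimators of mutual information rest on the Donsker--Varadhan (DV) and Nguyen--Wainwright--Jordan (NWJ) formulas for the Kullback--Leibler (KL) divergence.
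Choi and Lee showed that both formulas stay exact when the normalizing term is penalized.
Their proof takes the two classical formulas as input.
We give a short proof that assumes neither.
It uses the inequality $\log x\le x/e$, one explicit family of bounded test functions, and one application of monotone convergence.
The test functions are exactly normalized, so both penalties vanish on them after a fixed shift.
The same lines cover every pair of probability measures, with no separate argument for a vanishing density ratio, an infinite divergence, or a failure of absolute continuity.
\end{abstract}

\section{Introduction}

Mutual information (MI) is a KL divergence, and a common way to estimate it is to maximize a variational lower bound over a test function, called the critic.
To keep the critic from drifting or exploding during training, \citet{choi} subtract a penalty from the DV and NWJ objectives.
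Their main theorem (Theorem~1 of that paper) says that both penalized suprema still equal the KL divergence.

Their argument is brief because it starts from the classical formulas: the penalty is nonnegative, and it is zero at a suitable classical optimizer.
A complete proof has two further jobs.
It must establish the classical formulas, and it must find a substitute for the optimizer when none exists.
The usual way is to treat singular pairs separately, truncate the log density ratio from above and below, renormalize, and remove the truncations.

In this paper, we replace these steps by one formula,
\begin{equation}\label{eq:critic}
T_\eps=\log\bigl(f_\eps+\eps\,\EP(f_\eps)\bigr),
\qquad f_\eps=\frac{d\PP}{d(\QQ+\eps\PP)} .
\end{equation}
This critic exists for all $\PP$ and $\QQ$, is bounded, and satisfies $\EQ(e^{T_\eps})=1$.
We first explain why some substitute for the optimizer is needed.
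We then state the theorem, describe how \eqref{eq:critic} proves it, and compare the argument with earlier ones.
The complete proof is Appendix~\ref{app:main}.

\section{Background \& Related works}

\paragraph{Definition of the KL divergence}
Let $\PP$ and $\QQ$ be probability measures on a measurable space $\Omega$.
Then $\KL=\EP(\log\frac{d\PP}{d\QQ})$ if $\PP\ll\QQ$, and $\KL=+\infty$ otherwise.
MI is the case $\PP=\PP_{XY}$, $\QQ=\PP_X\otimes\PP_Y$.

\paragraph{Classical representations}
Call a measurable $T:\Omega\to\RR$ \emph{admissible} if $\EP|T|$ and $\EQ(e^T)$ are finite.
This is the convention of \citet{belghazi} and \citet{choi}.
For such $T$, put
\begin{equation}
\JDV(T)=\EP(T)-\log\EQ(e^T),\qquad
\JNWJ(T)=\EP(T)-\EQ(e^{T-1}).
\end{equation}
The formulas of \citet{dv} and \citet{nwj} state that each objective has supremum $\KL$.
We do not use them. They are the case $d=0$ of Theorem~\ref{thm:main} below.

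\paragraph{Existing proofs}
One route tilts $\QQ$ by $e^T$ and identifies the gap in the DV bound as another KL divergence \citep{belghazi,pw}.
\citet{dymetman} develops an identity of this kind for exponential families.
A second route integrates the pointwise Fenchel--Young inequality \citep{ledoux,nwj,leonard}; see \citet[Proposition~5.28]{lin} for a recent account for dominated pairs.
The closest complete treatment to ours is \citet[Proposition~3.1]{leonard}.
Our upper bound is this second route, unchanged.
The passage from NWJ to DV by shifting the critic is also standard \citep{ruderman,poole}.

\paragraph{Normalized and relative density ratios}
\citet{song} deduce from the DV formula that the divergence is a supremum over normalized density ratios.
The observation that the penalties vanish at suitably normalized critics is due to \citet{choi}.
Up to the factor $1+\eps$, the function $f_\eps$ is the relative density ratio of \citet{yamada}, whose expected logarithm is the skew divergence of \citet{lee}.
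Our contribution is to complete $f_\eps$ by the constant in \eqref{eq:critic} and to use the result for the whole lower bound.

\section{Non-attainment of the Bounds}\label{sec:obstacles}

It is tempting to prove the lower bound by substituting $T^*=\log\frac{d\PP}{d\QQ}+C$.
This works only when $T^*$ is admissible.

\paragraph{One-hot dataset}
In the motivating example of \citet{choi}, $X$ is uniform on $N\ge2$ symbols, $\PP$ is the law of $(X,X)$, and $\QQ$ is uniform on all $N^2$ pairs.
The divergence is $\log N$, but the density ratio is zero off the diagonal, so $T^*=-\infty$ there.
Replacing each pair by a cell of a grid on $[0,1]^2$ gives the same example with Lebesgue densities on a compact domain.

\paragraph{Infinite and singular cases}
If $\PP\ll\QQ$ and $\KL=\infty$, then $T^*$ is not $\PP$-integrable.
If $\PP\not\ll\QQ$, the density ratio does not exist.

In each of these situations no admissible critic attains the divergence (Appendix~\ref{app:attain}).
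A proof of the full statement therefore has to approximate, and the task is to do so cheaply.

\section{Normalizing the Critic by Addition}

\paragraph{Regularized representations}
Fix $C^*\in\RR$ and a function $d\ge0$ with $d(x,x)=0$.
For a class $\mathcal T$ of admissible critics, the representations of \citet{choi} are
\begin{align}
\ReDV&=\sup_{T\in\mathcal T}\ \JDV(T)-d\bigl(\log\EQ(e^T),\,C^*\bigr),\label{eq:redv}\\
\ReNWJ&=\sup_{T\in\mathcal T}\ \JNWJ(T)-d\bigl(\EQ(e^{T-1}),\,1\bigr).\label{eq:renwj}
\end{align}
Every distance on $\RR$ is allowed as $d$.
So are the penalties used in their losses, $\lambda(x-y)^2$ in \eqref{eq:redv} and $\lambda(\log x-\log y)^2$ in \eqref{eq:renwj}, for $\lambda\ge0$.

\begin{thm}\label{thm:main}
Let $\PP$ and $\QQ$ be any probability measures on a measurable space.
Let $\mathcal T$ be the class of all admissible critics, or any subclass containing the bounded ones.
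Then, as an identity in $[0,\infty]$,
\[
\ReDV=\ReNWJ=\KL .
\]
\end{thm}

Taking all admissible critics gives Theorem~1 of \citet{choi}, without their assumptions of compactness and absolute continuity.\footnote{The restatement in their appendix says ``any class of functions'', while their main text and proof take the supremum over all critics. Some richness is necessary: for $\mathcal T=\{0\}$ and $\PP\ne\QQ$, one has $\ReDV\le0<\KL$.}
The proof is in Appendix~\ref{app:main}. The next two paragraphs give the idea of its lower bound.

\paragraph{Bounding the ratio from above}
Whether or not $\QQ$ dominates $\PP$, the measure $\QQ+\eps\PP$ does.
The density $f_\eps$ is at most $1/\eps$.
As $\eps\downarrow0$, it increases to the density ratio, read as $+\infty$ on the singular part of $\PP$.

\paragraph{Restoring the missing mass}
By the definition of a density, $\EQ(f_\eps)+\eps\EP(f_\eps)=1$.
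So $f_\eps$ falls short of being normalized under $\QQ$ by the positive constant $\eps\EP(f_\eps)$, and we add that constant back.
This one step normalizes the function and bounds it away from zero, which rescaling could not do.
It can also only increase the expected logarithm, so the constant never has to be estimated.

\paragraph{The one-hot dataset again}
Here $e^{T_\eps}$ equals $N(1+\eps)/(1+\eps N)$ on the diagonal and $\eps N/(1+\eps N)$ off it.
The objective in \eqref{eq:redv} at $T_\eps+C^*$ and the objective in \eqref{eq:renwj} at $T_\eps+1$ both equal $\log N-\log\frac{1+\eps N}{1+\eps}$, which tends to $\log N$.

\section{Comparison with Existing Proofs}

\paragraph{The original proof}
\citet{choi} import the DV and NWJ formulas with their optimizers, prove a lemma on shifted optimizers, and argue once for each representation.
Their lower bounds substitute $T^*$, so the situations of Section~\ref{sec:obstacles} need an additional approximation.
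The proof here imports no variational formula, needs no lemma, and obtains both representations from one family of critics.

\paragraph{Complete classical proofs}
One can instead prove the DV formula in full and then normalize the critics.
The proof of \citet{leonard} has a separate argument for $\PP\not\ll\QQ$, an approximation by $\log\max(\frac{d\PP}{d\QQ},e^{-n})$, and another approximation to reach bounded critics.
A folklore variant clips $\log\frac{d\PP}{d\QQ}$ to $[-n,n]$.
It must control both the normalizer and the expectation of the clipped function, whose positive and negative values move in opposite directions as $n$ grows.
With \eqref{eq:critic} there is no singular case, no clipping, and no normalizer to control.
One monotone limit remains, and by Section~\ref{sec:obstacles} it cannot be replaced by evaluation at a single critic.

\section{Conclusion}

Both regularized representations, and with them the DV and NWJ formulas, follow from one scalar inequality and one monotone limit.
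The simplification comes from differentiating $\PP$ with respect to $\QQ+\eps\PP$ and returning the lost mass as an additive constant.

\section*{Limitations and Future works}

The gain lies in the lower bound.
When $T^*$ is admissible, substituting it is already immediate, so our claim of simplicity concerns the full statement.
We have not seen the critic \eqref{eq:critic} used for this purpose, although the literature on these formulas is too large to rule that out.
The critic depends on $\PP$ and $\QQ$ and is not an estimator.
We do not revisit the consistency and sample complexity results of \citet{choi}, where a bounded and exactly normalized target may also be useful.

\appendix
\section{Proofs}

\subsection{Proof of both representations}\label{app:main}

Let $p$ and $q$ be densities of $\PP$ and $\QQ$ with respect to the finite measure $\mu=\PP+\QQ$, chosen so that $p,q\ge0$ and $p+q=1$ everywhere.
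In terms of these densities the definition of the divergence reads
\[
\KL=\int p\log\frac pq\,d\mu ,
\]
with the usual conventions that $0\log0=0$ and that the integrand is $+\infty$ where $q=0$.
The integral is well defined because its integrand is at least $p\log p\ge-1/e$.

\begin{nothm}[Theorem~\ref{thm:main} restated]
If a class $\mathcal T$ of admissible critics contains all bounded measurable functions, then $\ReDV=\ReNWJ=\KL$.
\end{nothm}

\begin{proof}
i) \emph{Upper bound.}
Let $T$ be admissible.
The inequality $\log x\le x/e$ at $x=qe^T/p$ gives
\begin{equation}\label{eq:young}
pT-qe^{T-1}\le p\log\frac pq ,
\end{equation}
which also holds trivially where $p=0$ or $q=0$.
Integrating yields $\JNWJ(T)\le\KL$.
Shifts of $T$ are admissible, so also
\[
\JDV(T)=\JNWJ\bigl(T+1-\log\EQ(e^T)\bigr)\le\KL .
\]
Since $d\ge0$, both $\ReDV$ and $\ReNWJ$ are at most $\KL$.

\medskip
ii) \emph{Lower bound.}
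For $0<\eps\le1$, put
\[
f_\eps=\frac{p}{q+\eps p},\qquad T_\eps=\log\bigl(f_\eps+\eps\,\EP(f_\eps)\bigr).
\]
We have $0\le f_\eps\le1/\eps$, and $\EP(f_\eps)>0$ because $f_\eps>0$ wherever $p>0$.
Hence $T_\eps$ is bounded, and
\[
\EQ(e^{T_\eps})=\int f_\eps\,(q+\eps p)\,d\mu=\int p\,d\mu=1 .
\]
Substitute $T_\eps+C^*$ in \eqref{eq:redv} and $T_\eps+1$ in \eqref{eq:renwj}.
In each case the penalty is zero and the objective equals $\EP(T_\eps)$.
So both suprema are at least
\[
\EP(T_\eps)\ \ge\ \int p\log\frac{p}{q+\eps p}\,d\mu .
\]
As $\eps$ decreases from $1$ to $0$, the integrand increases from $p\log p\ge-1/e$ to $p\log(p/q)$.
By monotone convergence, the integral tends to $\KL$.
\end{proof}

\subsection{Proof of non-attainment}\label{app:attain}

This subsection justifies the remark in Section~\ref{sec:obstacles} and is not used in the proof above.
We show that if $\KL=\infty$ or $\QQ(p=0)>0$, then $\JNWJ(T)$ and $\JDV(T)$ are strictly below $\KL$ for every admissible $T$.
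The penalized objectives are then strictly below it too.

If $\KL=\infty$, this holds because both objectives are finite.
Otherwise both sides of \eqref{eq:young} are $\mu$-integrable.
On $\{p=0\}$, which has positive $\mu$-measure, the left side is $-e^{T-1}<0$ and the right side is $0$.
Hence $\JNWJ(T)<\KL$ for every admissible $T$, and the shift in part i) gives $\JDV(T)<\KL$. \qed

\end{document}
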